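# Distributed Estimation with Multiple Samples per User: A Short Proof of the Rates and the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the minimax bounds of Acharya, Canonne, Liu, Sun, and Tyagi for learning a $k$-ary distribution from $n$ users who each hold $m$ samples and send $\ell$ bits. One private-coin noninteractive protocol attains the upper bounds in all three regimes. Its main step reads the bias of a coin from the phase of a characteristic function. One inequality for the score of a message, followed by an integration by parts, gives all the lower bounds for sequentially interactive protocols. The argument also removes their assumption $n>(k/\ell)^2$.

## 1 Introduction

### 1.1 Background and motivation

The value of an extra bit of communication depends on how much data its sender has. Acharya, Canonne, Liu, Sun, and Tyagi [1] made this precise for discrete distributions. The error decays as $2^{-\ell/2}$ when users have few samples, and only as $\ell^{-1/2}$ when they have many.

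Two parts of their proof are long. The first is a one-bit binomial estimator, which combines a Gray code, two nonuniform partitions, and two-sided estimates of binomial probabilities. The second is the lower bound, which passes to a Poisson model, invokes the general theorem of [2], and splits a likelihood ratio into three terms. We replace both parts by direct calculations. Beyond elementary inequalities, the only result we quote is Hoeffding's inequality.

### 1.2 Problem setting and notation

Fix $k\ge2$, and let $\Delta_k$ be the set of distributions on $[k]$. Each user $u\in[n]$ holds a list $X_u$ of $m$ samples from an unknown $\mathbf p\in\Delta_k$, all samples being independent. The user sends a message $Y_u\in\{0,1\}^\ell$, where $\ell\ge1$.

In a *private-coin noninteractive* protocol, $Y_u$ depends only on $X_u$ and the user's own coins. In a *sequentially interactive* protocol, it may also depend on $Y^{u-1}=(Y_1,\dots,Y_{u-1})$ and on a shared random seed. The minimax risk is
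$$
\mathcal R=\inf\ \sup_{\mathbf p\in\Delta_k}\mathbb E[\mathrm{TV}(\hat{\mathbf p},\mathbf p)],\qquad \mathrm{TV}(\hat{\mathbf p},\mathbf p)=\tfrac12\|\hat{\mathbf p}-\mathbf p\|_1,
$$
where the infimum is over sequentially interactive protocols and estimators $\hat{\mathbf p}$.

We write $\log$ for the binary logarithm, $\vee$ and $\wedge$ for maximum and minimum, and $\|\cdot\|$ for the Euclidean norm. A *sign* is an element of $\{-1,1\}$. All implied constants are absolute. Since $\mathcal R\le1$, rates are understood to be capped at $1$.

### 1.3 Prior results and our contribution

The result to be proved consists of Theorems 1.1–1.3 of [1]. Hypotheses that divide by $\log n$ presuppose $n\ge2$.

**Theorem 1.1** ([1]).

*(i) If $m<k/2^\ell$ and $n/\log n>(k/2^\ell)\log m$, then*
$$
\mathcal R=\Theta\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn2^\ell}}\right).
$$

*(ii) If $m\ge k/2^\ell$ and $n\ell/\log n>\min(m\log(k/m+1),k)\log m$, then*
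$$
\mathcal R=\begin{cases}O\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k\log(k/m+1)}{n\ell}}\right),&m<k,\\[2mm] O\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn\ell}}\right),&m\ge k.\end{cases}
$$

*(iii) If $m\ge k/2^\ell$ and $n>(k/\ell)^2$, then*
$$
\mathcal R=\begin{cases}\Omega\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k}{n\ell\log k}}\right),&m<k\log k,\\[2mm] \Omega\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn\ell}}\right),&m\ge k\log k.\end{cases}
$$

*Private-coin noninteractive protocols attain the upper bounds.*

We derive it from two statements, neither of which is divided into regimes. Define
$$
\kappa:=\left(\frac k{2^\ell}\vee m\right)\wedge k,\qquad \Lambda:=\kappa\log\left(\frac k\kappa+1\right).
$$

**Theorem 1.2.** *There is an absolute constant $A$ such that, if $n\ge2$ and $n\ell\ge A\Lambda\log(2m)$, some private-coin noninteractive protocol has risk*
$$
O\left(\sqrt{\frac k{mn}\left(1\vee\frac\Lambda\ell\right)}\right).\tag{1}
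$$

**Theorem 1.3.** *For all $k\ge2$ and $n,m,\ell\ge1$,*
$$
\mathcal R=\Omega\left(1\wedge\sqrt{\frac k{mn}\vee\frac{k^2}{mn2^\ell}\vee\frac{k^2}{(m+k\log k)\,n\ell}}\right).
$$

Theorem 1.2 saves a factor of order $\log n$ in the hypothesis. Theorem 1.3 has no hypothesis on $n$. Removing that restriction was proposed as future work in [1].

*Proof of Theorem 1.1.* The lower bounds are immediate from Theorem 1.3.

In (i) we have $\Lambda\le2\ell k/2^\ell$. In (ii) we have $\Lambda=m\log(k/m+1)$ for $m<k$ and $\Lambda=k$ for $m\ge k$. This is the minimum in the hypothesis of (ii), because $\log(1+x)\le x$ for $x\ge1$ and $\log(1+x)\ge x$ on $[0,1]$. So in both parts it suffices to prove (1), and we know that
$$
n\ell>\tfrac12\Lambda\log m\log n.
$$

If Theorem 1.2 does not apply, then $n\ell<A\Lambda\log(2m)$, so either $m=1$ or $n<2^{4A}$. If $m=1$, then $k\Lambda/(n\ell)>1/A$ and (1) is trivial. If $n<2^{4A}$ and $m\le k$, then $k/(mn)>2^{-4A}$ and (1) is again trivial. The remaining corner, with boundedly many users and $m>k$, is Lemma A.1. $\square$

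**Our approach.** Three observations shorten the proof.

1. After a Hadamard transform, the coin estimator need not become more accurate as the coin becomes more biased. It can therefore work at the single scale $1/\sqrt m$.
2. The characteristic function of a sum of signs has an explicit phase. Inverting it requires only the derivative of $\arctan$, and no estimates of binomial probabilities.
3. A user's score is a sum of $m$ independent bounded vectors. Testing it against its own *clipped* conditional mean bounds the information in a message directly in the multinomial model.

### 1.4 Related works

**Protocols.** We keep from [1] the division of the domain into blocks and the idea of sending the first sample that lands in a block. Yuan, Guo, and Huang [15] iterate this reduction, vary the hypotheses on $n$, and treat other losses. They use the binomial estimator of [1] as a subroutine, and import its lower bounds with the condition $n>(k/\ell)^2$.

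The Hadamard reduction comes from locally private estimation [4]. Acharya, Liu, and Sun [3] use it with several samples per user. Localization followed by two shifted periodic queries is the design of Cai and Wei [8] for Gaussian means. Localization by a random code is due to Lau and Scarlett [11], and we prove the version we need. Reading a parameter from a phase is an old idea, familiar from Kitaev's phase estimation [10].

Miao [14] and Lau and Scarlett [12] recently gave noninteractive one-bit mean estimators under moment assumptions alone. Those estimators use public coins and many scales. Our refinement step is specific to coins, and uses private randomness and one frequency.

**Lower bounds.** We follow the Fisher information method of Barnes, Han, and Özgür [5]. The conditional-score formula, the chain rule, and the $2^\ell$ bound below appear there, as does a bound linear in $\ell$ for subgaussian scores. Our score lacks the required subgaussian tails, which is why we clip. A truncation of Poisson counts serves the same purpose in [1].

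Chen and Özgür [9] extend the Fisher information method to $\ell_1$ loss through Efroimovich's inequality. We instead use the integration by parts behind the fingerprinting lemma [6] and the score attack [7].

## 2 Start with one coin: from bias to phase

**Lemma 2.1.** *There is an absolute constant $A_0\ge1$ with the following property. Suppose $N$ users each hold $m$ independent signs of unknown mean $\mu\in[-1,1]$ and each send $r$ bits, where $Nr\ge A_0\log(2m)$. Then some private-coin noninteractive protocol achieves*
$$
\mathbb E[(\hat\mu-\mu)^2]=O\left(\frac1{mN}\right).
$$

### 2.1 Motivation

Let $S$ be the sum of one user's signs. For $\tau>0$ and $\omega=\arctan\tau$,
$$
\varphi(\mu):=\mathbb E[e^{\mathrm i\omega S}]=(\cos\omega)^m(1+\mathrm i\tau\mu)^m.\tag{2}
$$
One randomized bit gives an unbiased estimate of the real or imaginary part of this number. When $\tau$ is of order $1/\sqrt m$, the point $\varphi(\mu)$ stays away from the origin and turns at angular speed of order $\sqrt m$. An error of $1/\sqrt N$ in $\varphi(\mu)$ then becomes an error of $1/\sqrt{mN}$ in $\mu$, provided the server knows the number of complete turns. A rough estimate of $\mu$ supplies that number.

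### 2.2 Algorithm and proof of Lemma 2.1

It suffices to treat $r=1$. Indeed, if $r\ge m$, the users send all their signs and the server averages them. Otherwise each user acts as $r$ independent one-bit users with $\lfloor m/r\rfloor$ signs apiece. This preserves the hypothesis and retains at least half of the signs.

Form three groups of $L=\lfloor N/3\rfloor$ users. By Hoeffding's inequality, an average of $L$ independent signs is within $1/40$ of its mean except with probability at most $\delta:=2e^{-L/3200}$. Choose $A_0$ large enough that $N\ge A_0\log(2m)$ implies $(2m)^2\delta\le1/N$.

**Localization.** Let $Z$ be $S/m$ rounded down to a multiple of $4/\sqrt m$, and let $P$ be its law. The set $\mathcal Z$ of possible values has at most $m+1\le2m$ elements. Fix in advance codewords $c(z)\in\{-1,1\}^L$, $z\in\mathcal Z$, such that
$$
|\langle c(z),c(z')\rangle|\le L/40\qquad\text{for }z\ne z'.
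$$
They exist, since a uniformly random choice fails with probability less than $(2m)^2\delta\le1$.

User $u$ of the first group sends $Y_u=c_u(Z_u)$, the $u$th coordinate of the codeword of their own value. The server computes
$$
\hat P(z)=\frac1L\sum_{u=1}^L Y_u\,c_u(z).
$$
The mean of $\hat P(z)$ is $\sum_{z'}P(z')\langle c(z'),c(z)\rangle/L$, which is within $1/40$ of $P(z)$. Hence $\|\hat P-P\|_\infty\le1/20$ except with probability at most $2m\delta\le1/(mN)$. The server takes a maximizer $\hat z$ of $\hat P$ and forms the nonempty interval
$$
I=[\hat z-6/\sqrt m,\ \hat z+6/\sqrt m]\cap[-1,1].
$$

By Chebyshev's inequality, $|S/m-\mu|<2/\sqrt m$ with probability at least $3/4$. On this event $Z$ takes at most two values, both within $6/\sqrt m$ of $\mu$. One of them has mass at least $3/8$, while any value outside this pair has mass at most $1/4$. Since $3/8-1/20>1/4+1/20$,
$$
\Pr(\mu\notin I)\le\frac1{mN}.\tag{3}
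$$

**Refinement.** Take $\tau=1/(12\sqrt m)$ in (2). Each user in the second group sends a random sign with mean $\cos(\omega S_u)$, and each user in the third sends one with mean $\sin(\omega S_u)$. Let $\hat\varphi$ have the two group averages as its real and imaginary parts. Then $\mathbb E|\hat\varphi-\varphi(\mu)|^2\le2/L$. The server outputs a point $\hat\mu\in I$ minimizing $|\varphi(\hat\mu)-\hat\varphi|$.

On $[-1,1]$, the modulus of $\varphi$ is at least $(1+\tau^2)^{-m/2}\ge1/2$. Its phase $m\arctan(\tau\mu)$ has derivative between $\sqrt m/24$ and $\sqrt m/12$. So for $\mu,\nu\in I$ the phases differ by an angle $\alpha$ with $\sqrt m\,|\mu-\nu|/24\le\alpha\le1$, and
$$
|\varphi(\mu)-\varphi(\nu)|\ge\frac{\sin\alpha}2\ge\frac{\sqrt m}{96}\,|\mu-\nu|.
$$
If $\mu\in I$, the choice of $\hat\mu$ gives $|\varphi(\hat\mu)-\varphi(\mu)|\le2|\hat\varphi-\varphi(\mu)|$. Together with (3), this yields
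$$
\mathbb E[(\hat\mu-\mu)^2]\le\frac{192^2}m\cdot\frac2L+\frac4{mN}=O\left(\frac1{mN}\right).
$$
Only the server uses $I$, so the protocol is noninteractive. $\square$

## 3 Distribution estimation with $\ell$ bits: one protocol for all regimes

We prove Theorem 1.2 with $A=48A_0$.

**Parameters.** Among $1,2,4,\dots$, let $d$ be the least number with $2d\ge k/\kappa$, and $t$ the least with $td\ge k$. Add symbols of probability zero and divide the domain into $t$ blocks of size $d$. Put $b=\log(2d)$. Since $1\le k/\kappa\le2^\ell$, we have $d\le k/\kappa$ and
$$
b\le\ell,\qquad td<2k,\qquad\kappa\le t<4\kappa\le4\Lambda,\qquad tb\le8\Lambda.
$$
Moreover, if $d>1$ then $\kappa<k$, and so $m\le\kappa\le t$.

Each message consists of $s=t\wedge\lfloor\ell/b\rfloor$ slots of $r=\lfloor\ell/s\rfloor\ge b$ bits. Form two groups of $\lfloor n/2\rfloor$ users. Within each group, label the slots cyclically by $1,\dots,t$, one user after another. Every label then belongs to at least
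$$
N:=\big\lfloor\lfloor n/2\rfloor s/t\big\rfloor
$$
distinct users of each group, and we use exactly $N$ of them.

We have $N\ge1$. This is clear if $s=t$. Otherwise $s/t\ge\ell/(16\Lambda)$, so $\lfloor n/2\rfloor s/t\ge n\ell/(48\Lambda)\ge1$. It follows that
$$
N\ge\frac{ns}{6t}\ge\frac n{96}\left(1\wedge\frac\ell\Lambda\right),\qquad Nr\ge\frac{n\ell}{12t}\ge A_0\log(2m).\tag{4}
$$
It therefore suffices to achieve risk $O(\sqrt{k/(mN)})$.

Let $q_j$ be the probability of block $j$. Let $\bar{\mathbf p}_j$ be the conditional distribution on that block, chosen arbitrarily if $q_j=0$.

**Estimating the block probabilities.** Let $H$ be a $t\times t$ Hadamard matrix, so its entries are signs and $H^\top H$ is $t$ times the identity. Put $\mu=Hq$. Replacing a sample from block $j'$ by $H_{jj'}$ produces a sign of mean $\mu_j$.

The first group uses its slots labelled $j$ to estimate $\mu_j$ by Lemma 2.1, which applies by (4). The server sets $\hat q=H^{-1}\hat\mu$. Then
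$$
\mathbb E\|\hat q-q\|_1^2\le t\,\mathbb E\|\hat q-q\|^2=\mathbb E\|\hat\mu-\mu\|^2=O\left(\frac t{mN}\right)=O\left(\frac k{mN}\right).\tag{5}
$$
This does not require independence between different labels.

**Estimating the conditional distributions.** If $d=1$, these are known, so assume $d\ge2$. In a slot labelled $j$, a user of the second group sends their first sample in block $j$, or $\perp$ if there is none. There are $d+1\le2^b$ possible messages.

For $q_j>0$, the server receives $N_j\sim\mathrm{Bin}(N,\beta_j)$ samples, where
$$
\beta_j=1-(1-q_j)^m\ge\frac{mq_j}{1+mq_j}.
$$
Given $N_j$, they are independent with law $\bar{\mathbf p}_j$. Let $\hat{\mathbf p}_j$ be their empirical distribution, or any distribution on the block if $N_j=0$.

The conditional mean of $\|\hat{\mathbf p}_j-\bar{\mathbf p}_j\|_1^2$ is at most $d/N_j$ when $N_j\ge1$, by Cauchy–Schwarz, and at most $4$ when $N_j=0$. In both cases it is at most $2d/(N_j+1)$. Also
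$$
\mathbb E\frac1{N_j+1}=\frac{1-(1-\beta_j)^{N+1}}{(N+1)\beta_j}\le\frac1N\left(1+\frac1{mq_j}\right).
$$
By Jensen's inequality and $m\le t$,
$$
\Big(\mathbb E\sum_jq_j\|\hat{\mathbf p}_j-\bar{\mathbf p}_j\|_1\Big)^2\le\sum_jq_j\,\mathbb E\|\hat{\mathbf p}_j-\bar{\mathbf p}_j\|_1^2\le\frac{2d}N\left(1+\frac tm\right)\le\frac{8k}{mN}.\tag{6}
$$

**The final estimate.** For $x$ in block $j$, set $\tilde{\mathbf p}(x)=\hat q_j\hat{\mathbf p}_j(x)$. Output a point $\hat{\mathbf p}\in\Delta_k$ nearest to $\tilde{\mathbf p}$ in $\ell_1$. The triangle inequality gives
$$
\mathrm{TV}(\hat{\mathbf p},\mathbf p)\le\|\tilde{\mathbf p}-\mathbf p\|_1\le\|\hat q-q\|_1+\sum_jq_j\|\hat{\mathbf p}_j-\bar{\mathbf p}_j\|_1.
$$
By (5) and (6), the expectation is $O(\sqrt{k/(mN)})$. This proves Theorem 1.2. $\square$

## 4 Lower bounds

We now prove Theorem 1.3.

**The instances.** Let $h=\lfloor k/2\rfloor$, and identify $2h$ of the symbols with the pairs $(j,\xi)\in[h]\times\{-1,1\}$. For $\theta\in[-\frac12,\frac12]^h$, define
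$$
\mathbf p_\theta(j,\xi)=\frac{1+\xi\theta_j}{2h}.
$$
The score of one sample is $\nabla_\theta\ln\mathbf p_\theta(j,\xi)=\xi e_j/(1+\xi\theta_j)$, where $e_j$ is the $j$th basis vector. It has mean zero, and its only nonzero coordinate has absolute value at most $2$. Its covariance matrix is diagonal, with entries $1/(h(1-\theta_j^2))\le2/h$.

A user's score $V$ is the sum of $m$ independent such vectors. With $\sigma^2=2m/h$, it follows that
$$
\mathbb E\langle v,V\rangle^2\le\sigma^2\|v\|^2\quad\text{for all }v,\qquad\quad\mathbb E\,e^{\langle v,V\rangle}\le e^{\sigma^2\|v\|^2}\quad\text{if }\|v\|_\infty\le\tfrac12.\tag{7}
$$
For the second bound, apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each sample.

The next lemma bounds how much of $V$ a message can reveal. Its three terms give the three rates.

**Lemma 4.1.** *Let $T=\sigma^2+2\ln h$. For every $\theta$ and every randomized $\ell$-bit message $Y$ computed from one user's samples,*
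$$
\mathbb E\,\big\|\mathbb E[V\mid Y]\big\|^2\le\Gamma:=2m\ \wedge\ 2^\ell\sigma^2\ \wedge\ (4T\ell+16).
$$

*Proof.* Write $a_y=\mathbb E[V\mid Y=y]$ for messages $y$ of positive probability. Jensen's inequality gives $\mathbb E\|a_Y\|^2\le\mathbb E\|V\|^2\le2m$, which is the first bound.

By Cauchy–Schwarz and (7),
$$
\Pr(Y=y)\|a_y\|^2=\mathbb E\big[\langle a_y,V\rangle\mathbb 1\{Y=y\}\big]\le\sigma\|a_y\|\sqrt{\Pr(Y=y)}.
$$
The left side is therefore at most $\sigma^2$. Summing over $y$ gives the second bound.

For the third, let $c_y$ be $a_y$ with each coordinate clipped to $[-T,T]$, and put $v_y=c_y/(2T)$. Then $\|v_y\|_\infty\le1/2$. Since $T\ge\sigma^2$, Jensen's inequality and (7) give
$$
\exp\Big(\mathbb E\big[\langle v_Y,V\rangle-T\|v_Y\|^2\big]\Big)\le\sum_y\mathbb E\exp\big(\langle v_y,V\rangle-T\|v_y\|^2\big)\le2^\ell.
$$
Conditioning on $Y$ and completing the square, the exponent on the left equals $\mathbb E[\|a_Y\|^2-\|a_Y-c_Y\|^2]/(4T)$. Hence
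$$
\mathbb E\|a_Y\|^2\le4T\ell+\mathbb E\|a_Y-c_Y\|^2.
$$
The function $x\mapsto(|x|-T)_+^2$ is convex and at most $8e^{(|x|-T)/2}$. Conditional Jensen and (7) with $v=\pm e_j/2$ now give
$$
\mathbb E\|a_Y-c_Y\|^2\le\sum_{j=1}^h\mathbb E(|V_j|-T)_+^2\le16h\,e^{\sigma^2/4-T/2}\le16.\qquad\square
$$

*Proof of Theorem 1.3.* Draw $\theta$ uniformly from $[-\varepsilon,\varepsilon]^h$, where
$$
\varepsilon=\frac12\left(1\wedge\sqrt{\frac h{n\Gamma}}\right).
$$
We show that every protocol has average risk at least $\varepsilon/16$. This proves the theorem, because $h=\Theta(k)$, $\sigma^2=\Theta(m/k)$, and $4T\ell+16=O(\ell(m/k+\log k))$. By conditioning, we may fix the shared seed and any coins of the server. Below, $\mathbb E_\theta$ denotes expectation at a fixed $\theta$, and $\mathbb E$ also averages over $\theta$.

**The score of the transcript.** Let $W_u$ be the channel of user $u$, and $V_u$ that user's score. A transcript has probability
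$$
P_\theta(y^n)=\prod_{u=1}^n\mathbb E_\theta\big[W_u(y_u\mid X_u,y^{u-1})\big].
$$
Each factor is a polynomial in $\theta$, either identically zero or positive on the whole cube. In the latter case its logarithmic gradient is $\mathbb E_\theta[V_uW_u]/\mathbb E_\theta[W_u]$. At fixed $\theta$, the list $X_u$ is independent of $Y^{u-1}$, so
$$
G:=\nabla_\theta\ln P_\theta(Y^n)=\sum_{u=1}^n\mathbb E_\theta[V_u\mid Y^u].
$$
Given $Y^{u-1}$, the $u$th summand has mean zero and, by Lemma 4.1, second moment at most $\Gamma$. The summands are thus orthogonal, and $\mathbb E_\theta\|G\|^2\le n\Gamma$.

**Integration by parts.** Set $\hat\theta_j=h\,(\hat{\mathbf p}(j,1)-\hat{\mathbf p}(j,-1))$, so that $\|\hat\theta-\theta\|_1\le2h\,\mathrm{TV}(\hat{\mathbf p},\mathbf p_\theta)$. Let $\eta_j\in\{-1,1\}$ be the sign of $\hat\theta_j$, taken to be $1$ at zero. Since $\theta_j\eta_j\ge|\theta_j|-2|\hat\theta_j-\theta_j|$,
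$$
\mathbb E\langle\theta,\eta\rangle\ge\frac{h\varepsilon}2-4h\,\mathbb E[\mathrm{TV}(\hat{\mathbf p},\mathbf p_\theta)].\tag{8}
$$

For a bound in the other direction, use the identity
$$
\int_{-\varepsilon}^\varepsilon xf(x)\,dx=\frac12\int_{-\varepsilon}^\varepsilon(\varepsilon^2-x^2)f'(x)\,dx.
$$
Apply it to $\mathbb E_\theta[\eta_j]$ as a function of $\theta_j$, whose derivative is $\mathbb E_\theta[\eta_jG_j]$. This gives
$$
\mathbb E\langle\theta,\eta\rangle=\frac12\sum_{j=1}^h\mathbb E\big[(\varepsilon^2-\theta_j^2)\eta_jG_j\big]\le\frac{\varepsilon^2}2\,\mathbb E\|G\|_1\le\frac{\varepsilon^2}2\sqrt{hn\Gamma}\le\frac{h\varepsilon}4.
$$
Comparison with (8) yields $\mathbb E[\mathrm{TV}(\hat{\mathbf p},\mathbf p_\theta)]\ge\varepsilon/16$. $\square$

## A Boundedly many users

The hypothesis of Theorem 1.1(ii) has leading constant $1$, while the proofs in [1] assume a larger constant. The following lemma is needed only to cover the literal statement for bounded $n$. It uses the standard modulo quantizer (see, e.g., [13]).

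**Lemma A.1.** *If $m>k$ and $n\ell>k\log m$, some deterministic noninteractive protocol has risk at most $C_n\sqrt{k/m}$, where $C_n$ depends only on $n$.*

*Proof.* Let $r=\lfloor\ell/k\rfloor$ and $\rho=2^{2-r}$. The hypothesis gives $\rho^n<8^n/m$. If $r\le2$, then $m<8^n$ and the claim is trivial. So assume $\rho\le1/2$.

Fix a symbol $x$. Let $F_u$ be its empirical frequency at user $u$, and let $D=\max_u|F_u-\mathbf p(x)|$. User $u$ rounds $F_u$ down to a multiple $\bar F_u$ of $\rho^u$, and sends its residue modulo $4\rho^{u-1}=2^r\rho^u$. This takes $r$ bits. Starting from $\hat F_0=0$, the server lets $\hat F_u$ be a member of that residue class nearest to $\hat F_{u-1}$.

We claim that
$$
|\hat F_u-\mathbf p(x)|\le\rho^u+13^uD.
$$
This is clear if $u=0$ or $\hat F_u=\bar F_u$. Otherwise, by induction,
$$
2\rho^{u-1}\le|\bar F_u-\hat F_{u-1}|\le\rho^u+D+\rho^{u-1}+13^{u-1}D,
$$
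so $\rho^{u-1}\le4\cdot13^{u-1}D$. Since $|\hat F_u-\hat F_{u-1}|\le2\rho^{u-1}$, we obtain $|\hat F_u-\mathbf p(x)|\le3\rho^{u-1}+13^{u-1}D\le13^uD$, proving the claim.

Estimate $\mathbf p(x)$ by $\hat F_n$, for each of the $k$ symbols. Since $\mathbb E[D^2]\le n\,\mathbf p(x)/m$, the total expected $\ell_1$ error is at most $8^nk/m+13^n\sqrt{nk/m}$. Passing to a nearest point of $\Delta_k$ at most doubles it. $\square$
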